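\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Cj}{\mathcal{C}_{\mathrm{joint}}}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{sep}}}
\newcommand{\Oj}{\Omega_{\mathrm{joint}}}
\newcommand{\Os}{\Omega_{\mathrm{sep}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The exact price of estimating separately the numerator and the denominator of a regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

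\begin{document}
\maketitle

\begin{abstract}
We study the estimation at a point $x$ of a regression function $r=m/g$, where $g$ is the density of a weakly dependent design, the noise has variance $\sigma^2$, and $m$ and $g$ have unknown H\"older regularities $\beta_1$ and $\beta_2$. A common approach divides an adaptive estimator of $m$ by an adaptive estimator of $g$. We prove that, whatever these two estimators are, the asymptotic maximal squared risk of the quotient is at least $(1+r(x)^2/\sigma^2)^{2\beta/(2\beta+1)}$ times the optimal adaptive risk, where $\beta=\beta_1\wedge\beta_2$. The factor is exact when $\beta_1\neq\beta_2$. More generally, we find the exact trade-off between the constant in the risk of a quotient and the rates of its numerator and denominator. Every point of this trade-off is attained by a Nadaraya--Watson estimator whose two bandwidths are selected jointly, and the optimal constant is attained with a single bandwidth. The obstruction persists when there is no noise, in which case it affects the rate of convergence.
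\end{abstract}

\tableofcontents

\section{Introduction}

We consider the model $Y_i=r(X_i)+\varepsilon_i$, in which the $X_i$ are weakly dependent with unknown density $g$, and we want to estimate $r$ at a point $x$. Writing $r=m/g$ splits the problem into two linear ones. Each of them can be solved without knowing the smoothness of its target, for instance by the method of Goldenshluger and Lepski \cite{GL}.

Comte and Marie \cite{CM} followed this route for independent data and integrated risk. Bertin, Ferm\'in and Padrino \cite{BFP} followed it for geometrically mixing designs and pointwise risk, using the density estimator of \cite{BK}. They show that, if $m$ and $g$ have regularities $\beta_1$ and $\beta_2$, the squared risk of the quotient is of order $(\log n/n)^{\kappa}$, where $\kappa=2\beta/(2\beta+1)$ and $\beta=\beta_1\wedge\beta_2$. The simulations of \cite{CM} suggest that something is lost on the way. When the noise is small, one cross-validated bandwidth beats even the quotient of the two oracle kernel estimators, although it estimates $m$ and $g$ poorly. Comte and Marie explain this heuristically by the variance of the kernel numerator.

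One may wonder whether better estimators of $m$ and $g$ would remove the loss. This leads to the question studied here: \emph{can $\tilde m$, $\tilde g$ and $\tilde m/\tilde g$ be optimal at the same time, if $\tilde m$ and $\tilde g$ are allowed to be arbitrary functions of all the data?}

Concerning optimality in pointwise adaptation, the logarithmic factor is unavoidable by Lepski \cite{L90} and Brown and Low \cite{BL}. Cai and Low \cite{CL} give a general theory for one linear functional, up to constants. Exact constants were obtained by Lepski and Spokoiny \cite{LS}, Tsybakov \cite{T98} and Klemel\"a and Tsybakov \cite{KT} in white noise, and by Butucea \cite{Bu} for densities. Each of these results concerns a single target. In a different setting, Bickel and Ritov \cite{BR} ask when a rate-optimal estimator can be plugged into regular functionals without loss of efficiency. We know of no earlier result on the compatibility of adaptation for a quotient and for its two terms.

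We obtain the following answers, under the dependence hypotheses of \cite{BFP}.
\begin{enumerate}
\item We find the optimal constant $\Cj$ in the adaptive risk for $r(x)$, and the optimal constant $\Cs$ among quotients of two adaptive estimators. They satisfy
\[
\Cs\geq\Big(1+\frac{r(x)^2}{\sigma^2}\Big)^{\kappa}\,\Cj ,
\]
with equality when $\beta_1\neq\beta_2$. So the answer to the question is negative unless $r(x)=0$.
\item We grade the requirement on the rates of $\tilde m$ and $\tilde g$ by a parameter $\theta\in[0,1]$. The best constant for the quotient is then exactly $\max(\Cj,\theta^\kappa\Cs)$. It is attained by the two-bandwidth Nadaraya--Watson estimator of \cite{CM,BFP}, with any kernel of sufficient order, under a new selection rule.
\item If $r(x)\neq0$, a quotient of adaptive estimators cannot beat the rate $(\log n/n)^\kappa$, even when $\sigma=0$ and the function $r$ is given to the statistician.
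\item If $\beta_1>\beta_2$ and $r(x)\ne0$, our estimator also improves, by a factor of at least $(1+\sigma^2/r(x)^2)^\kappa$, on every estimator whose rate depends on the smoothness of $r$ alone.
\end{enumerate}

The mechanism is simple. The responses reveal a small bump in $r$ at noise level $\sigma$, but only the design can tell whether the bump comes from $m$ or from $g$. An adaptive numerator must ignore the bump as long as it may come from $g$. An adaptive denominator must ignore it as long as it may come from $m$. Hence there are clearly visible bumps that both ignore.

Section \ref{sec:model} gives the model and the notions of adaptivity. Section \ref{sec:proc} describes the selection rule. The results are stated in Section \ref{sec:res}, and Section \ref{sec:num} evaluates the loss in an example. All proofs are in the appendices.

\section{Model}\label{sec:model}

The observations are
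\[
Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n .
\]
The $X_i$ have a common density $g$. The $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the design. Except in Theorem \ref{th:nonoise}, $\sigma>0$ is fixed and unknown. We put $m=rg$ and $f=(f_1,f_2)^\top=(m,g)^\top$.

Let $B(x)=[x-2/(\log n)^2,\,x+2/(\log n)^2]$. We use the hypotheses of \cite{BFP}, with positive constants $g_{\inf}<g_{\sup}$, $r_{\sup}$, $Q$ and $a<1$.
\begin{itemize}
\item[$(H_1)$] $g_{\inf}\le g\le g_{\sup}$ on $B(x)$.
\item[$(H_2)$] For $i\neq i'$, the pair $(X_i,X_{i'})$ has a density bounded by $Q$ on $B(x)^2$.
\item[$(H_3)$] $|\mathrm{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty a^{s}$ whenever $U$ is a function of $(X_i)_{i\le t}$ and $V$ is a function of $(X_i)_{i\ge t+s}$.
\item[$(H_4)$] $|r|\le r_{\sup}$ on $B(x)$.
\end{itemize}
We take $Q\ge g_{\sup}^2$, so that independent designs are included.

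\begin{definition}[H\"older class]
Let $\beta>0$, $L\ge0$, and let $l$ be the largest integer smaller than $\beta$. A function $u$ belongs to $\Sigma(\beta,L)$ on an interval if $|u^{(l)}(s)-u^{(l)}(t)|\le L|s-t|^{\beta-l}$ on this interval. When no interval is mentioned, it is $\R$.
\end{definition}

Exact constants depend on $r(x)$ and $g(x)$, so we localize these two values. Fix $\rho\in(-r_{\sup},r_{\sup})$, $\gamma\in(g_{\inf},g_{\sup})$ and any sequence $\delta_n\to0$ with $\delta_n\ge1/\log n$. Our procedure uses none of them. Fix also an integer $\bar\beta\ge1$, the largest regularity considered.

For $\bb=(\beta_1,\beta_2)\in(0,\bar\beta]^2$ and $\LL=(L_1,L_2)\in(0,\infty)^2$, let $\mathcal P_n(\bb,\LL)$ be the set of laws that satisfy $(H_1)$--$(H_4)$ and
\[
m\in\Sigma(\beta_1,L_1)\ \text{ and }\ g\in\Sigma(\beta_2,L_2)\ \text{ on }B(x),\qquad |r(x)-\rho|+|g(x)-\gamma|\le\delta_n .
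\]
The risk of an estimator $\tilde r$ of $r(x)$ is
\[
R_n(\tilde r)=\sup_{\mathcal P_n(\bb,\LL)}\E\big(\tilde r-r(x)\big)^2,
\]
and $R_n(\tilde f_j)$ is defined in the same way for an estimator of $f_j(x)$. Throughout,
\[
\beta=\beta_1\wedge\beta_2,\qquad \kappa_j=\frac{2\beta_j}{2\beta_j+1},\qquad \kappa=\kappa_1\wedge\kappa_2,\qquad \bar\kappa=\frac{2\bar\beta}{2\bar\beta+1},
\]
\[
d=\bar\kappa-\kappa,\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\kappa/2},\qquad \tau^2=\rho^2+\sigma^2,\qquad \theta_*=\frac{\sigma^2}{\tau^2}.
\]

\begin{definition}[Adaptivity]\label{def:adapt}
An estimator $\tilde r$ is adaptive if $R_n(\tilde r)\le n^{-\kappa+o(1)}$ for all $(\bb,\LL)$. For $\theta\in[0,1]$, a pair of estimators $(\tilde f_1,\tilde f_2)=(\tilde m,\tilde g)$ with $\tilde g>0$ is $\theta$-adaptive if, for all $(\bb,\LL)$,
\[
R_n(\tilde f_j)\le n^{-\min(\kappa_j,\ \kappa+\theta d)+o(1)},\qquad j=1,2 .
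\]
\end{definition}

For $\theta=1$ the exponent is $\kappa_j$. Each term is then estimated at its own rate up to a factor $n^{o(1)}$, which is what separate bandwidth selection aims at. For $\theta=0$ both terms are only required to converge at the slower of the two rates.

\section{Statistical Procedure}\label{sec:proc}

Let $K$ be any kernel with the following property.
\begin{itemize}
\item[$(H_5)$] $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int t^iK(t)dt=0$ for $1\le i\le\bar\beta$.
\end{itemize}
Put $W_i=(Y_i,1)^\top$. For a function $\varphi$ supported in $[-1,1]$, let
\[
Z_h(\varphi)=\frac1{\sqrt{nh}}\sum_{i=1}^n\varphi\Big(\frac{x-X_i}{h}\Big)W_i\in\R^2 .
\]
The kernel estimators of $m(x)$ and $g(x)$ are $\hat f_h=(\hat m_h,\hat g_h)^\top=Z_h(K)/\sqrt{nh}$. As in \cite{BFP}, we set
\[
\hat r_{h/h^*}=\frac{\hat m_h}{\bar g_{h^*}},\qquad \bar g_{h^*}=\max\Big\{\hat g_{h^*},\frac1{\log n}\Big\}.
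\]
Only the choice of $(h,h^*)$ will be different.

\medskip
\textbf{Test statistics:} The function $K-2K(2\,\cdot)$ is nonzero and orthogonal to the polynomials of degree at most $\bar\beta$. Apply the Gram--Schmidt process to this function, followed by the Legendre polynomials of degree larger than $\bar\beta$. We obtain bounded functions $\varphi_1,\varphi_2,\dots$ that form an orthonormal basis of the orthogonal complement, in $L^2[-1,1]$, of the polynomials of degree at most $\bar\beta$.

Let $s_n=(\log n)^{1/4}$, and let $D$ be the largest integer with $\sum_{\nu\le D}\|\varphi_\nu\|_\infty^2\le s_n$. Then $D\to\infty$ and $D\le2s_n$. The family of bandwidths is
\[
\HH=\{2^{-i}h_{\max}:i\ge0\}\cap[h_{\min},h_{\max}],\qquad h_{\min}=n^{-1}e^{\sqrt{\log n}},\quad h_{\max}=n^{-1/(2\bar\beta+1)} .
\]
Let
\[
\hat\Gamma=\frac1{2nh_{\max}}\sum_{i=1}^nW_iW_i^\top\one_{\{|X_i-x|\le h_{\max}\}},
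\]
replaced by the identity matrix if it is singular. For $h\in\HH$ define
\[
T_0(h)^2=\sum_{\nu\le D}Z_h(\varphi_\nu)^\top\hat\Gamma^{-1}Z_h(\varphi_\nu),\qquad
T_j(h)^2=\sum_{\nu\le D}\frac{Z_{h,j}(\varphi_\nu)^2}{\hat\Gamma_{jj}},\quad j=1,2,
\]
\[
\lambda(h)=\sqrt{2\log(h_{\max}/h)}+s_n .
\]
The statistic $T_0$ tests whether $m$ and $g$ are both polynomials on $[x-h,x+h]$. The statistic $T_j$ tests this for $f_j$ alone. By the Cauchy--Schwarz inequality, $T_j\le T_0$.

\medskip
\textbf{Bandwidth selection procedure:} Fix $\theta\in[0,1]$ and odd integers $J=J_n\to\infty$ with $J=o(\log\log n)$. With the convention $\min\emptyset=\infty$, let
\begin{align*}
S_0&=\min\{h\in\HH:\ T_0(h)\ge\lambda(h)\},\\
S_j&=S_0\vee\min\{h\in\HH:\ h\ge2^{-J}S_0,\ T_j(h)\ge\sqrt\theta\,\lambda(h)\},\qquad j=1,2 .
\end{align*}
Thus $S_0$ is the first scale at which an irregularity is detected, and $S_j$ is the scale at which it is attributed to $f_j$. Put
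\[
h_{j,k}=(2^{-k}S_j)\wedge h_{\max},\qquad k=1,\dots,J .
\]
Let $\hat k$ be the first index at which $\hat r_{h_{1,k}/h_{2,k}}$ equals the median of these $J$ quotients. Our estimators are
\[
\hat m^{\theta}=\hat m_{h_{1,\hat k}},\qquad \hat g^{\theta}=\bar g_{h_{2,\hat k}},\qquad \hat r^{\theta}=\hat m^\theta/\hat g^\theta .
\]
For $\theta=0$ we have $S_1=S_2=S_0$, so $\hat r^0$ uses a single bandwidth. For $\theta=1$, $S_j$ is simply the first scale at which $T_j\ge\lambda$.

Several ingredients are classical. Choosing a window by testing a polynomial fit is an idea of Spokoiny \cite{Sp}. The statistics are those of Neyman's smooth test \cite{Ne}. Thresholds of the form $\sqrt{\log(h_{\max}/h)}$ appear in \cite{LS}.

\section{Results}\label{sec:res}

\subsection{Results for the estimators $\hat m^\theta$ and $\hat g^\theta$}

\begin{theorem}[Rates of convergence]\label{th:parts}
Let $\theta\in[0,1]$. For every $(\bb,\LL)$ there is a constant $C$ such that, for $n$ large enough,
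\[
R_n(\hat m^\theta)\le C\Big(\frac{\log n}n\Big)^{\kappa_1}+\frac{C2^J}{n^{\kappa+\theta d}},\qquad
R_n(\hat g^\theta)\le C\Big(\frac{\log n}n\Big)^{\kappa_2}+\frac{C2^J}{n^{\kappa+\theta d}},
\]
and $R_n(\hat r^\theta)\le C\psi_n^2$. In particular, $(\hat m^\theta,\hat g^\theta)$ is $\theta$-adaptive and $\hat r^\theta$ is adaptive.
\end{theorem}

Since $2^J=(\log n)^{o(1)}$, the case $\theta=1$ gives the rates of \cite{BFP,BK}, without knowledge of $\sigma$, $r_{\sup}$ or $g_{\sup}$. The proof is in Appendix \ref{app:parts}.

\subsection{Exact risk of the estimator $\hat r^\theta$ and lower bounds}

The constants are values of optimal recovery problems, as in \cite{Ko,Do,KT}. Let $\Sigma^\circ(\beta,L)$ be the set of sums of a function in $\Sigma(\beta,L)$ and a polynomial of degree at most $\beta$. It equals $\Sigma(\beta,L)$ unless $\beta$ is an integer. Put
\[
c_\beta=\sup\{u(0):\ u\in\Sigma^\circ(\beta,1),\ \|u\|_2\le1\}.
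\]
This number is positive, and it is finite by Lemma \ref{lem:cut}. The map $u\mapsto s^\beta u(\cdot/s)$ preserves $\Sigma^\circ(\beta,L)$, so
\begin{equation}\label{eq:scale}
\sup\{u(0):\ u\in\Sigma^\circ(\beta,L),\ \|u\|_2\le\epsilon\}=c_\beta L^{1-\kappa}\epsilon^\kappa .
\end{equation}
Let $\bar L_j=L_j$ if $\beta_j=\beta$, and $\bar L_j=0$ otherwise. With $\mathcal F=\Sigma^\circ(\beta,\bar L_1)\times\Sigma^\circ(\beta,\bar L_2)$, define
\begin{align*}
\Oj&=\sup\big\{u(0)-\rho v(0):\ (u,v)\in\mathcal F,\ \sigma^{-2}\|u-\rho v\|_2^2+\|v\|_2^2\le1\big\},\\
\Os&=c_\beta\big(\tau^\kappa\bar L_1^{1-\kappa}+|\rho|\,\bar L_2^{1-\kappa}\big),
\end{align*}
and
\[
\Cj=\frac{(2d\gamma)^\kappa}{\gamma^2}\,\Oj^2,\qquad \Cs=\frac{(2d\gamma)^\kappa}{\gamma^2}\,\Os^2,\qquad
\mathcal C_\theta=\max\big(\Cj,\ \theta^\kappa\Cs\big).
\]

\begin{theorem}[Upper bound]\label{th:upper}
For every $\theta\in[0,1]$ and every $(\bb,\LL)$ with $\beta<\bar\beta$,
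\[
\limsup_{n\to\infty}\ \psi_n^{-2}R_n(\hat r^\theta)\le\mathcal C_\theta .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $(\bb,\LL)$ be such that $\beta<\bar\beta$.
\begin{itemize}
\item[i)] Every adaptive estimator $\tilde r$ satisfies $\liminf\psi_n^{-2}R_n(\tilde r)\ge\Cj$.
\item[ii)] Every $\theta$-adaptive pair $(\tilde m,\tilde g)$ satisfies $\liminf\psi_n^{-2}R_n(\tilde m/\tilde g)\ge\mathcal C_\theta$.
\end{itemize}
\end{theorem}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}. Together, Theorems \ref{th:parts}--\ref{th:lower} show that $\psi_n^{-2}R_n(\hat r^\theta)\to\mathcal C_\theta$. Hence $\hat r^\theta$ is optimal among quotients of $\theta$-adaptive pairs, and $\hat r^0$ is optimal among all adaptive estimators. In both cases one estimator is optimal on all the classes with $\beta<\bar\beta$.

\begin{remark}
The proof of Theorem \ref{th:lower} uses adaptivity only at laws with an i.i.d.\ design for which $m$ and $g$ lie in fixed H\"older balls on the whole line. So part ii) with $\theta=1$ applies to the estimator of \cite{BFP} with a kernel of order $\bar\beta$. It also applies to any other calibration of that estimator that keeps both terms adaptive.
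\end{remark}

\subsection{The price of separate estimation}

The two constants are compared in the next proposition, proved in Appendix \ref{app:const}.

\begin{proposition}\label{prop:const}
Let $\beta<\bar\beta$.
\begin{itemize}
\item[i)] If $\beta_1\ne\beta_2$, then $\Cj=\theta_*^\kappa\,\Cs$.
\item[ii)] If $\beta_1=\beta_2$, then $\frac14\theta_*^\kappa\,\Cs\le\Cj\le\theta_*^\kappa\,\Cs$.
\item[iii)] If $\beta\le1$, then $c_\beta=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^{\kappa/2}$. If moreover $\beta_1=\beta_2$ and $|\rho|L_1\le\tau^2L_2$, then $\Oj=c_\beta(A_1^p+A_2^p)^{1/p}$, where
\[
p=\frac2{2-\kappa},\qquad A_1=\theta_*\tau^\kappa L_1^{1-\kappa},\qquad A_2=|\rho|\,\theta_*^{\kappa/2}\Big(L_2+\frac{|\rho|L_1}{\tau^2}\Big)^{1-\kappa}.
\]
\end{itemize}
\end{proposition}

The value of $c_\beta$ in iii) is the classical one of \cite{Ko,Do}. Combining the proposition with Theorems \ref{th:upper} and \ref{th:lower}, we get the answer to our question.

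\begin{corollary}\label{cor}
Let $\beta<\bar\beta$ and $\rho\neq0$. Every $\theta$-adaptive pair satisfies
\[
\liminf_{n\to\infty}\frac{R_n(\tilde m/\tilde g)}{R_n(\hat r^0)}\ \ge\ \max\Big\{1,\ \theta\Big(1+\frac{\rho^2}{\sigma^2}\Big)\Big\}^{\kappa}.
\]
If $\beta_1\ne\beta_2$, equality holds for $(\hat m^\theta,\hat g^\theta)$.
\end{corollary}

Suppose that a quotient attains $\Cj$ on one such class. Then its two terms cannot form a $\theta$-adaptive pair for any $\theta>\theta_*$, so one of them misses its own rate, on some class, by a power of $n$. Conversely, optimality on all classes with $\beta_1\ne\beta_2$ is compatible with the exponents
\[
\min\Big\{\kappa_j,\ \frac{\rho^2\kappa+\sigma^2\bar\kappa}{\rho^2+\sigma^2}\Big\},\qquad j=1,2,
\]
for the two terms. These exponents depend on the signal-to-noise ratio.

\begin{remark}
The critical value $\theta_*$ need not be known. One may run the procedure with $\hat\theta=\det\hat\Gamma/(\hat\Gamma_{11}\hat\Gamma_{22})\le1$, which tends to $\theta_*$ uniformly on the event $G$ of Lemma \ref{lem:noise}. Apart from $\theta\le1$, the proof of Theorem \ref{th:parts} uses only a lower bound on $\theta$, and the proof of Theorem \ref{th:upper} uses only an upper bound. The resulting pair is therefore $\theta_*$-adaptive, and its quotient attains $\Cj$ whenever $\beta_1\ne\beta_2$.
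\end{remark}

The factor in Corollary \ref{cor} is unbounded as $\sigma\to0$. The next theorem shows that the responses cannot remove the obstruction, however precise they are.

\begin{theorem}[Vanishing noise]\label{th:nonoise}
Let $\beta<\bar\beta$, $\rho\ne0$ and $\theta>0$. Let $\sigma=\sigma_n\ge0$ be arbitrary, and allow the estimators to depend on the function $r$ itself. Every $\theta$-adaptive pair still satisfies
\[
\liminf_{n\to\infty}\psi_n^{-2}R_n(\tilde m/\tilde g)\ \ge\ \frac{(2\theta d\gamma)^\kappa}{\gamma^2}\,c_\beta^2\big(|\rho|^\kappa\bar L_1^{1-\kappa}+|\rho|\,\bar L_2^{1-\kappa}\big)^2>0 .
\]
\end{theorem}

For example, let $\sigma=0$ and $\beta\le1$, and restrict the classes to i.i.d.\ designs, which are the only ones used in the proof. The response at the design point nearest to $x$, truncated at $\pm r_{\sup}$, has risk at most $n^{-2\beta+o(1)}$. So separate estimation loses a power of $n$.

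Finally, we compare $\hat r^0$ with methods that do not split $r$. Local polynomial procedures \cite{Fan,Sp,Ga} are built so that their rate depends on the smoothness of $r$ and not on that of $g$. This property also has a price.

\begin{proposition}\label{prop:design}
Let $\beta<\bar\beta$. Assume that, for every $L'>0$, the maximal risk of $\tilde r$ is at most $n^{-\bar\kappa+o(1)}$ over the laws in $\mathcal P_n((\beta,\beta),(L',L'))$ for which $r\in\Sigma(\bar\beta,L')$ on $B(x)$. Then, on $\mathcal P_n(\bb,\LL)$,
\[
\liminf_{n\to\infty}\psi_n^{-2}R_n(\tilde r)\ \ge\ \frac{(2d\gamma\sigma^2)^\kappa}{\gamma^2}\,c_\beta^2\big(\bar L_1+|\rho|\bar L_2\big)^{2-2\kappa}.
\]
If $\beta_1>\beta_2$ and $\rho\ne0$, the right-hand side equals $(1+\sigma^2/\rho^2)^\kappa\,\Cj$.
\end{proposition}

When $m$ is smoother than $g$, the irregularities of $r$ are those of $1/g$. The design points then carry information on $r$, and the statistic $T_0$ uses it. In exchange, $\hat r^0$ does not satisfy the hypothesis of Proposition \ref{prop:design}: it is optimal on the classes defined by the smoothness of $m$ and $g$, and not on those defined by the smoothness of $r$.

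\section{Numerical Illustration}\label{sec:num}

The simulations of \cite{BFP} use $r(t)=0.7t+2e^{-10t^2}$ and $\sigma\in\{0.1,0.5,1\}$. The table gives the factor $(1+\rho^2/\sigma^2)^\kappa$ of Corollary \ref{cor} for $\theta=1$, these noise levels, and $\rho=r(0)=2$.
\begin{center}
\begin{tabular}{lccc}
 & $\sigma=0.1$ & $\sigma=0.5$ & $\sigma=1$\\ \hline
$\beta=1$ & 54.4 & 6.6 & 2.9\\
$\beta=2$ & 120.9 & 9.6 & 3.6\\ \hline
\end{tabular}
\end{center}
These are limits of ratios of maximal risks, not simulated values. The parameters $D$ and $J$ grow very slowly, and we make no claim about our rule at moderate sample sizes. The pattern of a large loss for small noise and a small loss for large noise is the one reported for the integrated risk in \cite{CM}.

\appendix

\section{Technical Results}

\subsection{Notation and a Bernstein inequality}

Statements hold for $n$ large enough, uniformly over $\mathcal P_n(\bb,\LL)$. The positive constants $C$ and $c$ may change from line to line and do not depend on $n$ or on the law. We write $|z|_M^2=z^\top Mz$ and
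\[
\Gamma=\gamma\begin{pmatrix}\tau^2&\rho\\ \rho&1\end{pmatrix},\qquad w=\frac1\gamma\begin{pmatrix}1\\-\rho\end{pmatrix},\qquad h_n=\Big(\frac{\log n}n\Big)^{1/(2\beta+1)} .
\]
Thus $\psi_n=h_n^\beta$, $nh_n\psi_n^2=\log n$, and $\gamma|z|^2_{\Gamma^{-1}}=\sigma^{-2}(z_1-\rho z_2)^2+z_2^2$. The scaling that gave \eqref{eq:scale} also gives
\begin{align}
\sqrt{\Cj}&=\sup\Big\{w^\top F(0):\ F\in\mathcal F,\ \int|F|^2_{\Gamma^{-1}}\le2d\Big\},\label{eq:Cj}\\
\sqrt{\theta^\kappa\Cs}&=\omega_1+\omega_2,\quad \omega_j=\sup\big\{w_ju(0):\ u\in\Sigma^\circ(\beta,\bar L_j),\ \|u\|_2^2\le2\theta d\,\Gamma_{jj}\big\}.\label{eq:Cs}
\end{align}
Let $\Gamma_x$ be the matrix $\Gamma$ with $(r(x),g(x))$ in place of $(\rho,\gamma)$, including in $\tau^2$. Then $\Gamma_x\to\Gamma$ uniformly. Let $\HH^+$ be the dyadic grid $\HH$ continued down to $2^{-J}h_{\min}$, and put
\[
N_h^2=\sum_{\nu\le D}\big|Z_h(\varphi_\nu)-\E Z_h(\varphi_\nu)\big|^2_{\Gamma_x^{-1}} .
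\]

We use the following special case of Theorem 1 of Doukhan and Neumann \cite{DN}. Let $\zeta_1,\dots,\zeta_n$ be centered and bounded by $\mathsf M$. Assume that, for some $q\in(0,1)$ and all $s_1\le\dots\le s_u\le t_1\le\dots\le t_v$,
\[
|\mathrm{Cov}(\zeta_{s_1}\cdots\zeta_{s_u},\ \zeta_{t_1}\cdots\zeta_{t_v})|\le\mathsf K^2\mathsf M^{u+v-2}q^{t_1-s_u}.
\]
Then, for all $\mathsf A\ge\mathrm{Var}(\sum_i\zeta_i)$ and $t\ge0$,
\begin{equation}\label{eq:DN}
\PP\Big(\sum_i\zeta_i\ge t\Big)\le\exp\Big(-\frac{t^2/2}{\mathsf A+\mathsf B^{1/3}t^{5/3}}\Big),\qquad \mathsf B=C_q(\mathsf K\vee\mathsf M)\Big(1\vee\frac{n\mathsf K^2}{\mathsf A}\Big),
\end{equation}
where $C_q$ depends only on $q$.

\subsection{Statements of technical results}

\begin{lemma}\label{lem:bias}
\begin{itemize}
\item[i)] If $|t-x|\le h_{\max}$, then $|f(t)-f(x)|+|r(t)-r(x)|\le Cn^{-c}$.
\item[ii)] If $h\le h_{\max}$, then $|\E\hat f_{h,j}-f_j(x)|\le Ch^{\beta_j}$ and $\sum_{\nu\geq1}(\E Z_{h,j}(\varphi_\nu))^2\le Cnh^{2\beta_j+1}$.
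\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:dev}
Let $h\in\HH^+$ and $\xi_i=\chi(X_i,\varepsilon_i)$, where $|\chi(t,e)|\le M\one_{\{|t-x|\le h\}}$ and $1\le M\le(\log n)^3$. Assume that $\E\xi_1^2\le Vh$ with $V\ge1$. Then $\mathrm{Var}(\sum_i\xi_i)\le nh(V+CM^2h\log n)$ and
\[
\PP\Big(\sum_i(\xi_i-\E\xi_i)\ge z\sqrt{Vnh}\Big)\le2e^{-z^2/2},\qquad 0\le z\le2\log n .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
\begin{itemize}
\item[i)] Fix $b>0$. For $h\in\HH$ and $0\le z\le\log n$,
\[
\PP(N_h\ge z+bs_n)\le\exp(-z^2/2-b^2s_n^2/10).
\]
\item[ii)] For $h\in\HH^+$, $\E|\hat f_h-\E\hat f_h|^2\le C/(nh)$.
\item[iii)] There is an event $G$ with $\PP(G^c)\le e^{-c(\log n)^2}$ on which $\|\hat\Gamma-\Gamma_x\|\le Cn^{-c}$ and $|\hat f_h-\E\hat f_h|\le C\log n/\sqrt{nh}$ for all $h\in\HH^+$.
\end{itemize}
\end{lemma}

The next lemma explains why the kernel plays no role in the constants. On a wide window, a bound on the noiseless test statistic gives the optimal recovery bound on the bias of any kernel.

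\begin{lemma}\label{lem:rec}
Let $p\in\{1,2\}$, let $M$ be a positive definite $p\times p$ matrix, and let $y\in\R^p$ and $\ell_1,\dots,\ell_p,\epsilon\ge0$. Put
\[
\omega=\sup\Big\{y^\top F(0):\ F_j\in\Sigma^\circ(\beta,\ell_j)\text{ for }j\le p,\ \int|F|_M^2\le\epsilon^2\Big\}.
\]
Let $\eta>0$. For every large enough $A$ there is an integer $D_0$ with the following property. If $\alpha\in[A,2A]$, if $F_j\in\Sigma(\beta,\ell_j)$ on $[-\alpha,\alpha]$ for $j\le p$, and if
\[
\alpha\sum_{\nu\le D_0}\Big|\int\varphi_\nu(t)F(\alpha t)\,dt\Big|_M^2\le\epsilon^2+\frac1A,
\]
then $\big|y^\top\big(\int K(t)F(\alpha t)\,dt-F(0)\big)\big|\le\omega+\eta$.
\end{lemma}

\begin{lemma}\label{lem:cut}
If $u\in\Sigma^\circ(\beta,L)\cap L^2(\R)$, then $\|u^{(i)}\|_\infty\le C(L+\|u\|_2)$ for all integers $0\le i<\beta$. Moreover, when $d>0$, the supremum in \eqref{eq:Cj}, and for $\theta>0$ those in \eqref{eq:Cs}, do not change if the functions are required to have compact support and the norm constraints are made strict. The same holds in \eqref{eq:scale} for $\epsilon>0$.
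\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{lem:bias}}
Let $P_j$ be the Taylor polynomial of $f_j$ at $x$, of the largest degree smaller than $\beta_j$. On $B(x)$ we have $|f_j(t)-P_j(t)|\le L_j|t-x|^{\beta_j}$, so $P_j$ is bounded there. Markov's inequality for polynomials gives $|P_j'|\le C(\log n)^2$ on $B(x)$. With $(H_1)$ and $(H_4)$ this proves i). The kernel $K$ reproduces $P_j$, and every $\varphi_\nu$ is orthogonal to $P_j(x-h\,\cdot)$. Hence ii) follows from the same Taylor bound and Bessel's inequality. \qed

\subsubsection{Proof of Lemma \ref{lem:dev}}
Put $\zeta_i=\xi_i-\E\xi_i$. By $(H_1)$ and $(H_2)$,
\[
|\zeta_i|\le2M,\qquad \E|\zeta_i|\le CMh,\qquad \E|\zeta_i\zeta_{i'}|\le CM^2h^2\quad(i\ne i').
\]
Consider two products of $u$ and $v$ factors, separated by a gap $s=t_1-s_u$. If $s\ge1$, they are independent given the design, so their covariance is that of their conditional expectations, to which $(H_3)$ applies. Together with the moment bounds, this shows that the covariance is at most
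\[
C(2M)^{u+v}\min(h^2,a^s)\le C(2M)^{u+v}h\,a^{s/2}
\]
in absolute value. The bound on the right also holds for $s=0$. The variance bound follows from $\sum_{s\ge1}\min(h^2,a^s)\le Ch^2\log n$.

Now apply \eqref{eq:DN} with $q=\sqrt a$, $\mathsf M=2M$, $\mathsf K^2=CM^2h$ and $\mathsf A=nh(V+CM^2h\log n)$. Then $\mathsf B\le CM^3$. For $t=z\sqrt{Vnh}$,
\[
\frac{\mathsf A+\mathsf B^{1/3}t^{5/3}}{Vnh}\le1+CM^2h\log n+\frac{CMz^{5/3}}{(nh)^{1/6}}=1+o\big((\log n)^{-2}\big),
\]
because $h\le h_{\max}$ and $nh\ge2^{-J}e^{\sqrt{\log n}}$. As $z\le2\log n$, the result follows. \qed

\subsubsection{Proof of Lemma \ref{lem:noise}}
For i) and iii), replace $\varepsilon_i$ by $\varepsilon_i\one_{\{|\varepsilon_i|\le2\sigma\log n\}}$. This changes the sample with probability at most $2ne^{-2(\log n)^2}$. It leaves the noise centered and changes its variance by $o(1/n)$.

i) The variable $N_h$ is the supremum of $\sum_{\nu\le D}a_\nu^\top(Z_h(\varphi_\nu)-\E Z_h(\varphi_\nu))$ over the sphere $\sum_{\nu\le D}|a_\nu|^2_{\Gamma_x}=1$ in $(\R^2)^D$. For a point of this sphere, let
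\[
\xi_i=\sum_{\nu\le D}\varphi_\nu\Big(\frac{x-X_i}h\Big)a_\nu^\top W_i .
\]
By the choice of $D$, $|\xi_i|\le C\sqrt{s_n}\log n$. By orthonormality and Lemma \ref{lem:bias} i), $\E\xi_i^2\le(1+Cn^{-c})h$.

The sphere has a $(\log n)^{-2}$-net with at most $(3(\log n)^2)^{2D}=e^{o(s_n^2)}$ points. The maximum over this net is at least $(1-(\log n)^{-2})N_h$. Lemma \ref{lem:dev}, applied at the level $z+bs_n/2$ to each point of the net, gives
\[
\PP(N_h\ge z+bs_n)\le e^{o(s_n^2)}e^{-z^2/2-b^2s_n^2/8}+2ne^{-2(\log n)^2},
\]
which implies i).

ii) Write $Y_i=r(X_i)+\varepsilon_i$. The terms that contain $\varepsilon_i$ are uncorrelated. The other terms, and $\hat g_h$, are covered by the variance bound of Lemma \ref{lem:dev} with constant $M$ and $V$.

iii) Apply Lemma \ref{lem:dev} with $z=\log n$ and constant $V$ to the coordinates of $\pm K((x-X_i)/h)W_i$, for the $O(\log n)$ elements $h$ of $\HH^+$. Apply it also to the entries of $\pm W_iW_i^\top\one_{\{|X_i-x|\le h_{\max}\}}$. Finally, the bias of $\hat\Gamma$ is $O(n^{-c})$ by Lemma \ref{lem:bias} i). \qed

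\subsubsection{Proof of Lemma \ref{lem:rec}}
Subtracting from $F$ its Taylor polynomial at $0$ changes neither the hypotheses nor the conclusion. So we may assume $|F^{(i)}(t)|\le C|t|^{\beta-i}$ for $i<\beta$. For fixed $A$, the functions $F(\alpha\,\cdot)$ then form a relatively compact subset of $L^2[-1,1]$. We can therefore choose $D_0$ such that the terms with $\nu>D_0$ would add at most $1/A$ to the left-hand side of the hypothesis.

Let $\Pi$ be the projection of $F$, in $L^2[-\alpha,\alpha]$, on the polynomials of degree at most $\bar\beta$. Put $\tilde F=F-\Pi$. By Parseval's identity,
\begin{equation}\label{eq:pars}
\int_{-\alpha}^\alpha|\tilde F|_M^2\le\epsilon^2+2/A .
\end{equation}
By $(H_5)$ and the Cauchy--Schwarz inequality,
\[
\int K(t)F(\alpha t)dt-F(0)=\int K(t)\tilde F(\alpha t)dt-\tilde F(0)=-\tilde F(0)+O(A^{-1/2}).
\]
It remains to show that $\limsup|y^\top\tilde F(0)|\le\omega$ along any sequence of such functions with $A\to\infty$.

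The norm of $\Pi(\alpha\,\cdot)$ in $L^2[-1,1]$ is $O(A^\beta)$. So the coefficient of $t^i$ in $\Pi$ is $O(A^{\beta-i})$, and it tends to $0$ when $i>\beta$. All the coefficients are bounded, because $\Pi=F-\tilde F$ is bounded in $L^2[-1,1]$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $F$ and $\Pi$ converge locally uniformly. The limit of $F_j$ is in $\Sigma(\beta,\ell_j)$, and the limit of $\Pi$ has degree at most $\beta$. Hence $\tilde F$ converges to some $F^*$ with $F_j^*\in\Sigma^\circ(\beta,\ell_j)$. By \eqref{eq:pars} and Fatou's lemma, $\int|F^*|_M^2\le\epsilon^2$. The constraints are symmetric, so $|y^\top F^*(0)|\le\omega$. \qed

\subsubsection{Proof of Lemma \ref{lem:cut}}
Let $l$ be the largest integer smaller than $\beta$. On $[t-1,t+1]$, the function $u$ is within $L$ of a polynomial of degree at most $\beta$ that has the same derivatives at $t$ up to order $l$. Equivalence of norms on polynomials gives the first claim.

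Let $\chi$ be smooth with compact support, $0\le\chi\le1$ and $\chi(0)=1$, and put $\chi_R=\chi(\cdot/R)$. By Leibniz's formula and the first claim, $(u\chi_R)^{(l)}-u^{(l)}\chi_R$ has supremum norm and Lipschitz constant $O(1/R)$.

If $\beta$ is not an integer, the $(\beta-l)$-H\"older constant of $u^{(l)}\chi_R$ is at most $L+O(R^{l-\beta})$. If $\beta$ is an integer, $u\in\Sigma^\circ(\beta,L)$ means that $u^{(l)}$ is Lipschitz and that $u^{(\beta)}$ lies almost everywhere in a closed interval of length $2L$. This interval contains $0$ because $u^{(l)}$ is bounded, so it also contains the values of $u^{(\beta)}\chi_R$.

In both cases $u\chi_R\in\Sigma^\circ(\beta,L+o(1))$ as $R\to\infty$. If $L=0$, then $u=0$. It is thus enough to replace each function in the suprema by its product with $s\chi_R$, where $s<1$ is close to $1$ and $R$ is large. \qed

\section{Proofs of the upper bounds}

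\subsection{Proof of Theorem \ref{th:parts}}\label{app:parts}

All our estimators are bounded by $Cn\log n\,(1+\max_i|\varepsilon_i|)$. By the Cauchy--Schwarz inequality, the event $G^c$ contributes $o(1/n)$ to every risk, so we work on $G$.

Put $\tilde h_j=n^{-1/(2\beta_j+1)}$ for $j=1,2$, and $\tilde h_0=\tilde h_1\wedge\tilde h_2$. Then $n\tilde h_j=n^{\kappa_j}$, $n\tilde h_0=n^\kappa$ and $nh_{\max}=n^{\bar\kappa}$. Define
\[
e_{j,k}=\hat f_{h_{j,k},j}-f_j(x),\qquad \mathcal E_j=\max_{k\le J}|e_{j,k}|,\qquad \Xi(t)=\max_{h\in\HH^+,\ h\ge2^{-J}t}|\hat f_h-\E\hat f_h| .
\]
Summing Lemma \ref{lem:noise} ii) over the dyadic grid gives
\begin{equation}\label{eq:Xi}
\E\,\Xi(t)^2\le C2^J/(nt).
\end{equation}

\textbf{Step 1: early stopping.} Let $j\in\{0,1,2\}$ and $h\le\tilde h_j$. By Lemma \ref{lem:bias} ii) and the inequality $z_i^2/(\Gamma_x)_{ii}\le|z|^2_{\Gamma_x^{-1}}$, we have $T_j(h)\le(1+Cn^{-c})(N_h+C)$ on $G$. Lemma \ref{lem:noise} i) then gives
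\begin{align}
\PP\big(G,\ T_0(h)\ge\lambda(h)\big)&\le e^{-cs_n^2}\,h/h_{\max},&& h\le\tilde h_0,\label{eq:early0}\\
\PP\big(G,\ T_j(h)\ge\sqrt\theta\lambda(h)\big)&\le e^{-cs_n^2}(h/h_{\max})^\theta,&& h\le\tilde h_j,\quad j=1,2,\quad\theta>0 .\label{eq:earlyj}
\end{align}
Now let $j\in\{1,2\}$ and $h\in\HH$. If $S_j=h$, then $T_0$ and $T_j$ have each reached their threshold at some scale not larger than $h$. Summing geometric series, we see that $\PP(G,S_j=h)$ satisfies both \eqref{eq:early0} and \eqref{eq:earlyj} in their respective ranges, up to a constant factor.

On $G\cap\{S_j=h\}$ with $h\le\tilde h_j$, Lemmas \ref{lem:bias} ii) and \ref{lem:noise} iii) give $\mathcal E_j^2\le C2^J(\log n)^2/(nh)$. The factor $e^{-cs_n^2}$ is smaller than any negative power of $\log n$. Summing over $h$, we obtain
\begin{align}
\E\big[\mathcal E_j^2\one_{G\cap\{S_j\le\tilde h_0\}}\big]&=o(n^{-\bar\kappa}),\label{eq:E1}\\
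\E\big[\mathcal E_j^2\one_{G\cap\{\tilde h_0<S_j\le\tilde h_j\}}\big]&=o\big((n\tilde h_0)^{\theta-1}(nh_{\max})^{-\theta}\big)=o(n^{-\kappa-\theta d})\qquad(\theta>0).\label{eq:E2}
\end{align}

\textbf{Step 2: late stopping.} If $h\in\HH$ and $h<S_j$, then $T_j(h)<\lambda(h)\le C\sqrt{\log n}$. Indeed, either $h<S_0$ and $T_j(h)\le T_0(h)<\lambda(h)$, or $S_0\le h<S_j$ and $T_j(h)<\sqrt\theta\lambda(h)$.

By the choice of $\varphi_1$, the difference $\hat f_h-\hat f_{h/2}$ is a fixed multiple of $Z_h(\varphi_1)/\sqrt{nh}$. A telescoping sum gives, on $G$,
\begin{equation}\label{eq:chain}
|\hat f_{h,j}-\hat f_{h',j}|\le C\sqrt{\frac{\log n}{nh'}}\qquad\text{for }h',h\in\HH\text{ with }h'\le h<S_j .
\end{equation}
Let $h'$ be the largest element of $\HH$ that does not exceed $(\log n/n)^{1/(2\beta_j+1)}$. Then $h'\ge\tilde h_j/2$. If $h_{j,k}\le h'$, we bound $e_{j,k}$ by its bias and its stochastic term. If $h_{j,k}>h'$, then $h'<h_{\max}$, so $2h'>(\log n/n)^{1/(2\beta_j+1)}$. In that case we first apply \eqref{eq:chain} with $h=h_{j,k}<S_j$. In both cases, for every $t\le\tilde h_j$,
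\begin{equation}\label{eq:late}
\mathcal E_j\le C(\log n/n)^{\kappa_j/2}+\Xi(t)\qquad\text{on }G\cap\{S_j>t\}.
\end{equation}

\textbf{Step 3: conclusion.} If $\theta>0$, combine \eqref{eq:Xi}, \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:late} with $t=\tilde h_j$. If $\theta=0$, take $t=\tilde h_0$, so that \eqref{eq:E2} is not needed. This gives
\[
\E[\mathcal E_j^2\one_G]\le C(\log n/n)^{\kappa_j}+C2^Jn^{-\kappa-\theta d}.
\]
On $G$ we have $\max_{h\in\HH^+}|\hat g_h-\gamma|=o(1)$, so $\bar g_h=\hat g_h$ for all these $h$. The bounds for $\hat m^\theta$ and $\hat g^\theta$ follow. Moreover, uniformly on $G$ and in $k$,
\begin{equation}\label{eq:lin}
\hat r_{h_{1,k}/h_{2,k}}-r(x)=\frac{e_{1,k}-r(x)e_{2,k}}{\hat g_{h_{2,k}}}=w_1e_{1,k}+w_2e_{2,k}+o(1)(\mathcal E_1+\mathcal E_2).
\end{equation}
This gives $R_n(\hat r^\theta)\le C\psi_n^2$. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

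\textbf{Step 1: reduction.} Let $U=\Xi(\tilde h_0)+\sum_{j=1}^2\mathcal E_j\one_{G\cap\{S_j\le\tilde h_0\}}$. By \eqref{eq:Xi}, \eqref{eq:E1} and \eqref{eq:late},
\begin{equation}\label{eq:U}
\E U^2=o(\psi_n^2),\qquad \mathcal E_j\le C\psi_n+U\quad\text{on }G .
\end{equation}
Fix $\eta>0$ and a large $A$. Below, $C$ does not depend on $A$. Since $\beta<\bar\beta$, there is $h_A=\alpha h_n\in\HH$ with $\alpha\in[A,2A)$ and $h_A<h_{\max}$. Put
\[
G'=G\cap\{S_0>\tilde h_0\}\cap\{N_{h_A}\le s_n\}.
\]
By \eqref{eq:early0} and Lemma \ref{lem:noise}, $\PP(G')\to1$. By \eqref{eq:lin} and \eqref{eq:U}, the complement of $G'$ contributes $o(\psi_n^2)$ to the risk. From now on we work on $G'$.

\textbf{Step 2: what acceptance at the scale $h_A$ implies.} Let $F(t)=f(x-h_nt)/\psi_n$ and $\mathbf b=\E\hat f_{h_A}-f(x)$. Then
\[
\frac{\mathbf b}{\psi_n}=\int K(t)F(\alpha t)dt-F(0),\qquad \frac{\E Z_{h_A}(\varphi_\nu)}{\sqrt{\log n}}=\sqrt\alpha\int\varphi_\nu(t)F(\alpha t)dt .
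\]
If $\beta_j=\beta$, then $F_j\in\Sigma(\beta,\bar L_j)$ on $[-\alpha,\alpha]$. If $\beta_j>\beta$, the $j$th coordinates of both expressions are $o(1)$ by Lemma \ref{lem:bias} ii). Up to these negligible terms, we may then replace $F_j$ by $0\in\Sigma(\beta,\bar L_j)$.

We have $\lambda(h_A)^2=(2d+o(1))\log n$, $N_{h_A}=o(\sqrt{\log n})$, $\hat\Gamma\to\Gamma$ and $D\to\infty$. So, for any fixed $D_0$, the inequality $T_0(h_A)<\lambda(h_A)$ implies
\[
\alpha\sum_{\nu\le D_0}\Big|\int\varphi_\nu(t)F(\alpha t)dt\Big|^2_{\Gamma^{-1}}\le2d+o(1).
\]
In the same way, $T_j(h_A)<\sqrt\theta\lambda(h_A)$ implies
\[
\alpha\sum_{\nu\le D_0}\Big(\int\varphi_\nu(t)F_j(\alpha t)dt\Big)^2\le2\theta d\,\Gamma_{jj}+o(1).
\]
Apply Lemma \ref{lem:rec} with $p=2$ in the first case and $p=1$ in the second. By \eqref{eq:Cj} and \eqref{eq:Cs},
\begin{align}
T_0(h_A)<\lambda(h_A)&\ \Longrightarrow\ |w^\top\mathbf b|\le(\sqrt{\Cj}+2\eta)\psi_n,\label{eq:acc0}\\
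T_j(h_A)<\sqrt\theta\lambda(h_A)&\ \Longrightarrow\ |w_j\mathbf b_j|\le(\omega_j+2\eta)\psi_n .\label{eq:accj}
\end{align}

\textbf{Step 3: good indices.} Call $k$ good if neither $h_{1,k}$ nor $h_{2,k}$ lies in $[h_n/A,h_A]$. For each $j$, the $h_{j,k}$ are either distinct points of a dyadic grid or all equal to $h_{\max}$. So at most $4\log_2A+4$ indices are not good.

Let $k$ be good, and put $\Delta=CA^{-\min(\beta,1/2)}\psi_n+U$. Since $S_j\ge S_0>\tilde h_0$, Lemma \ref{lem:bias} ii) and \eqref{eq:chain} give
\[
|e_{j,k}|\le\Delta\quad\text{if }h_{j,k}<h_n/A,\qquad\qquad |e_{j,k}-\mathbf b_j|\le\Delta\quad\text{if }h_{j,k}>h_A .
\]
We distinguish two cases.

Suppose that $2^{-k}S_0>h_A$. Then both bandwidths exceed $h_A$, and $T_0(h_A)<\lambda(h_A)$. By \eqref{eq:acc0},
\[
|w_1e_{1,k}+w_2e_{2,k}|\le(\sqrt{\Cj}+2\eta)\psi_n+C\Delta .
\]

Suppose that $2^{-k}S_0\le h_A$, so that $h_A\ge2^{-J}S_0$. If $h_{j,k}>h_A$, then $S_j>S_0$ and $S_j>h_A$. By the definition of $S_j$, this forces $T_j(h_A)<\sqrt\theta\lambda(h_A)$, and \eqref{eq:accj} applies. Otherwise $h_{j,k}<h_n/A$ and $|e_{j,k}|\le\Delta$. Hence
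\[
|w_1e_{1,k}+w_2e_{2,k}|\le(\omega_1+\omega_2+4\eta)\psi_n+C\Delta .
\]

\textbf{Step 4: the median.} By \eqref{eq:Cs}, \eqref{eq:lin} and \eqref{eq:U}, every good $k$ satisfies
\[
|\hat r_{h_{1,k}/h_{2,k}}-r(x)|\le\big(\sqrt{\mathcal C_\theta}+4\eta+CA^{-\min(\beta,1/2)}+o(1)\big)\psi_n+CU .
\]
As $J\to\infty$, more than half of the indices are good. So the median $\hat r^\theta$ satisfies the same bound. Take $L^2$ norms, and let $n\to\infty$, then $A\to\infty$, then $\eta\to0$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

We use the change of measure argument of \cite{L90,BL}. The new point is that one law is compared with two different null hypotheses, one for each term of the quotient.

\subsection{Construction of the laws}

Let $F\in\mathcal F$ have compact support. If $\bar L_j=0$, then $F_j=0$. There is a polynomial $\pi=(\pi_1,\pi_2)^\top$ of degree at most $\beta$ such that $\pi(0)=0$ and $F_j+\pi_j\in\Sigma(\beta,\bar L_j)$. We take $\pi_j=0$ if $\beta$ is not an integer or if $\bar L_j=0$, and a multiple of $t^\beta$ otherwise. Thus $\psi_n\pi(t/h_n)=\pi(t)$.

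Choose a smooth, compactly supported function $f^\circ=(m^\circ,g^\circ)^\top$ such that $g^\circ$ is a probability density, positive on the support of $m^\circ$, and
\[
f^\circ(t)=(\rho\gamma,\gamma)^\top+\pi(t-x)\qquad\text{in a fixed neighborhood of }x .
\]
We also require a compact interval, not containing $x$, on which $g^\circ>0$ and $m^\circ=0$. Let $q$ be a smooth density supported in this interval. For a bounded, compactly supported $\Phi=(\Phi_1,\Phi_2)^\top$, let $\PP[\Phi]$ be the law with an i.i.d.\ design and
\[
m(t)=m^\circ(t)+\psi_n\Phi_1\Big(\frac{t-x}{h_n}\Big),\qquad g(t)=g^\circ(t)+\psi_n\Phi_2\Big(\frac{t-x}{h_n}\Big)-\psi_nh_nq(t)\int\Phi_2 .
\]
We set $r=0$ where $g=0$. For large $n$ this law is well defined, and it satisfies $(H_1)$--$(H_4)$ and the localization condition. If $\Phi_j=0$, then $f_j$ is a polynomial of degree less than $\bar\beta$ on $B(x)$.

In particular $\PP[F]\in\mathcal P_n(\bb,\LL)$. Under this law, $r(x)=\rho+\psi_n(w^\top F(0)+o(1))$. Therefore
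\begin{equation}\label{eq:principle}
\tilde r=\rho+o_{\PP[F]}(\psi_n)\quad\Longrightarrow\quad\liminf\psi_n^{-2}R_n(\tilde r)\ge(w^\top F(0))^2 .
\end{equation}
For a quotient $\tilde r=\tilde f_1/\tilde f_2$, the premise holds as soon as $\tilde f_j=f_j^\circ(x)+o_{\PP[F]}(\psi_n)$ for $j=1,2$.

\begin{lemma}\label{lem:change}
Let $\Phi_n$ be continuous functions with a common compact support that converge uniformly to $\Phi$. Put $I=\int|F-\Phi|^2_{\Gamma^{-1}}$. If the events $A_n$ satisfy $\PP[\Phi_n](A_n)\le n^{-s+o(1)}$ with $s>I/2$, then $\PP[F](A_n)\to0$.

If $\PP[F]$ and $\PP[\Phi_n]$ have the same regression function, this holds for arbitrary noise levels $\sigma_n\ge0$, with $I=\|F_2-\Phi_2\|_2^2/\gamma$.
\end{lemma}

\begin{proof}
Let $(m,g,r)$ and $(m',g',r')$ correspond to $\PP[F]$ and $\PP[\Phi_n]$, and put $(u,v)^\top=F-\Phi$. Under $\PP[F]$, the log-likelihood ratio is
\[
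\Lambda=\sum_{i=1}^n\Big\{\log\frac{g}{g'}(X_i)+\frac{(r-r')(X_i)\,\varepsilon_i}{\sigma^2}+\frac{(r-r')(X_i)^2}{2\sigma^2}\Big\}.
\]
If $r=r'$, only the first term is present, whatever the noise level. We have $g/g'\to1$ uniformly on $\{g^\circ>0\}$, and $r-r'=\{(m-m')-r'(g-g')\}/g$. Since $nh_n\psi_n^2=\log n$,
\begin{align*}
n\int\frac{(g-g')^2}{g'}&=\Big(\frac{\|v\|_2^2}\gamma+o(1)\Big)\log n,\\
n\int(r-r')^2g&=\Big(\frac{\|u-\rho v\|_2^2}\gamma+o(1)\Big)\log n .
\end{align*}
The term in $q$ contributes $O(h_n\log n)$ to the first expression and nothing to the second. Hence $\Lambda$ has mean $(I/2+o(1))\log n$ and variance $O(\log n)$. For $I/2<s'<s$, Chebyshev's inequality gives
\[
\PP[F](A_n)\le n^{s'}\PP[\Phi_n](A_n)+\PP[F](\Lambda>s'\log n)\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

i) Take a compactly supported $F\in\mathcal F$ with $\int|F|^2_{\Gamma^{-1}}<2d$. The law $\PP[0]$ belongs to a class with regularities $(\bar\beta,\bar\beta)$. By Markov's inequality, for every $\eta>0$,
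\[
\PP[0](|\tilde r-\rho|>\eta\psi_n)\le n^{-\bar\kappa+\kappa+o(1)}=n^{-d+o(1)} .
\]
Lemma \ref{lem:change} gives the premise of \eqref{eq:principle}. We conclude by \eqref{eq:Cj} and Lemma \ref{lem:cut}.

ii) The same argument applies to $\tilde f_1$ and $\tilde f_2$, whose risks under $\PP[0]$ are at most $n^{-\bar\kappa+o(1)}$. This gives the lower bound $\Cj$.

Now let $\theta>0$. Take a compactly supported $F\in\mathcal F$ with $\|F_j\|_2^2<2\theta d\,\Gamma_{jj}$ for $j=1,2$. Let $\Gamma_{\cdot j}$ be the $j$th column of $\Gamma$, and put
\[
\Phi^{(j)}=F-F_j\,\Gamma_{\cdot j}/\Gamma_{jj}.
\]
The $j$th coordinate of $\Phi^{(j)}$ vanishes, and the other belongs to $\Sigma(\beta,L')$ for some $L'$. So $\PP[\Phi^{(j)}]$ belongs to a fixed class in which $f_j$ has regularity $\bar\beta$ and the other function has regularity $\beta$. On this class the exponent of $\tilde f_j$ in Definition \ref{def:adapt} is $\kappa+\theta d$. Hence
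\[
\PP[\Phi^{(j)}]\big(|\tilde f_j-f_j^\circ(x)|>\eta\psi_n\big)\le n^{-\theta d+o(1)} .
\]
On the other hand,
\[
\int|F-\Phi^{(j)}|^2_{\Gamma^{-1}}=\|F_j\|_2^2/\Gamma_{jj}<2\theta d .
\]
By Lemma \ref{lem:change}, $\tilde f_j=f_j^\circ(x)+o_{\PP[F]}(\psi_n)$ for both values of $j$. Now \eqref{eq:principle}, \eqref{eq:Cs} and Lemma \ref{lem:cut} give the lower bound $\theta^\kappa\Cs$. \qed

\subsection{Proof of Theorem \ref{th:nonoise}}

Take a compactly supported $F\in\mathcal F$ with $\|F_1\|_2^2<2\theta d\gamma\rho^2$ and $\|F_2\|_2^2<2\theta d\gamma$. Let $r$ be the regression function of $\PP[F]$, and put $r_n(t)=r(x+h_nt)$. On any fixed compact interval, $r_n\to\rho\ne0$ uniformly, and the $\beta$-H\"older norms of $r_n$ and $1/r_n$ stay bounded. Put
\[
\Phi_n^{(1)}=F-F_1\,(1,1/r_n)^\top,\qquad \Phi_n^{(2)}=F-F_2\,(r_n,1)^\top .
\]
Subtracting a multiple of $(r,1)$ from $(m,g)$ does not change the quotient $m/g$, and $m=0$ on the support of $q$. So the three laws $\PP[F]$, $\PP[\Phi_n^{(1)}]$ and $\PP[\Phi_n^{(2)}]$ have the same regression function. An estimator that depends on $r$ is therefore the same function of the data under all three.

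The $j$th coordinate of $\Phi_n^{(j)}$ vanishes, and the other belongs to $\Sigma(\beta,L')$ with $L'$ independent of $n$. The second part of Lemma \ref{lem:change} applies with $I=\|F_1\|_2^2/(\gamma\rho^2)$ for $j=1$ and $I=\|F_2\|_2^2/\gamma$ for $j=2$. Both numbers are smaller than $2\theta d$. As in the previous proof, the premise of \eqref{eq:principle} holds. We conclude by \eqref{eq:scale} and Lemma \ref{lem:cut}. \qed

\subsection{Proof of Proposition \ref{prop:design}}

Put $\ell=\bar L_1+|\rho|\bar L_2$. We may assume $\ell>0$. Take a compactly supported $\phi\in\Sigma^\circ(\beta,1)$ with $\ell^2\|\phi\|_2^2<2d\gamma\sigma^2$, and let $F=(\bar L_1,-\mathrm{sgn}(\rho)\bar L_2)^\top\phi$. Then $F_1-\rho F_2=\ell\phi$.

Let $r^\circ=m^\circ/g^\circ$ and $\Phi_n=F_2\,(r^\circ(x+h_n\cdot),1)^\top$. The regression function of $\PP[\Phi_n]$ is $r^\circ$, which is smooth near $x$, and the coordinates of $\Phi_n$ lie in a fixed ball $\Sigma(\beta,L')$. By assumption,
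\[
\PP[\Phi_n](|\tilde r-\rho|>\eta\psi_n)\le n^{-d+o(1)} .
\]
Since $F-\Phi_n\to(\ell\phi,0)^\top$, Lemma \ref{lem:change} applies with $I=\ell^2\|\phi\|_2^2/(\gamma\sigma^2)<2d$. Then \eqref{eq:principle} gives the lower bound $(\ell\phi(0)/\gamma)^2$, and we optimize over $\phi$ by \eqref{eq:scale} and Lemma \ref{lem:cut}. The last assertion follows from Proposition \ref{prop:const} i). \qed

\section{Proof of Proposition \ref{prop:const}}\label{app:const}

Changing the sign of $v$ if necessary, we may assume $\rho\ge0$. Put
\[
a_1=\sigma^\kappa\bar L_1^{1-\kappa},\qquad a_2=\rho\,\theta_*^{\kappa/2}\bar L_2^{1-\kappa},
\]
so that $\theta_*^{\kappa/2}\Os=c_\beta(a_1+a_2)$. By \eqref{eq:scale}, the supremum that defines $\Oj$ equals $c_\beta a_1$ under the restriction $v=0$, and $c_\beta a_2$ under the restriction $u=0$. If $\beta_1\neq\beta_2$, one of these restrictions is automatic and the other $a_j$ vanishes, which proves i). In general we get $\Oj\ge c_\beta(a_1+a_2)/2$, which is the lower bound in ii).

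Let $\beta_1=\beta_2$, and put $z=\rho u/\tau^2-v$. Then $z\in\Sigma^\circ(\beta,L_3)$ with $L_3=L_2+\rho L_1/\tau^2$, and
\[
u-\rho v=\theta_*u+\rho z,\qquad \sigma^{-2}(u-\rho v)^2+v^2=u^2/\tau^2+z^2/\theta_* .
\]
Let $p$, $A_1$ and $A_2$ be as in iii), and write $s=\|u\|_2^2/\tau^2$. By \eqref{eq:scale} and H\"older's inequality,
\begin{equation}\label{eq:relax}
\Oj\le c_\beta\max_{0\le s\le1}\big\{A_1s^{\kappa/2}+A_2(1-s)^{\kappa/2}\big\}=c_\beta(A_1^p+A_2^p)^{1/p}.
\end{equation}
We have $A_1=\theta_*^{1/p}a_1$. Subadditivity of $t\mapsto t^{1-\kappa}$ gives $A_2\le(1-\theta_*)^{1/p}a_1+a_2$. By Minkowski's inequality, $(A_1^p+A_2^p)^{1/p}\le a_1+a_2$. This completes the proof of ii).

Let $\beta\le1$. The even part of a function $u\in\Sigma^\circ(\beta,L)$ belongs to $\Sigma(\beta,L)$, has the same value at $0$, and has no larger norm. So the supremum in \eqref{eq:scale} is attained by a function $L(y-|t|^\beta)_+$. Computing its norm gives the value of $c_\beta$, and $y=c_\beta(\epsilon/L)^\kappa$.

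Finally, assume also $\beta_1=\beta_2$ and $\rho L_1\le\tau^2L_2$. The maximum in \eqref{eq:relax} is attained at $s=A_1^p/(A_1^p+A_2^p)$. Take
\[
u=L_1(y_1-|t|^\beta)_+,\qquad z=L_3(y_3-|t|^\beta)_+,
\]
with $\|u\|_2^2=\tau^2s$ and $\|z\|_2^2=\theta_*(1-s)$. Then
\[
\Big(\frac{y_3}{y_1}\Big)^{2/\kappa}=\frac{\theta_*L_1^2}{\tau^2L_3^2}\Big(\frac{A_2}{A_1}\Big)^p=\Big(\frac{\rho L_1}{\tau^2L_3}\Big)^p\le1 .
\]
Hence $v=\rho u/\tau^2-z$ is a continuous, piecewise affine function of $|t|^\beta$, with slopes $L_2$, $-\rho L_1/\tau^2$ and $0$. It therefore belongs to $\Sigma(\beta,L_2)$. The pair $(u,v)$ is admissible and gives equality in \eqref{eq:relax}. \qed

\begin{thebibliography}{99}

\bibitem{BFP} K. Bertin, L. Ferm\'in and M. Padrino. Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593, 2026.

\bibitem{BK} K. Bertin and N. Klutchnikoff. Pointwise adaptive estimation of the marginal density of a weakly dependent process. \emph{J. Statist. Plann. Inference}, 187:115--129, 2017.

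\bibitem{BR} P. J. Bickel and Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.}, 31:1033--1053, 2003.

\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.

\bibitem{Bu} C. Butucea. Exact adaptive pointwise estimation on Sobolev classes of densities. \emph{ESAIM Probab. Stat.}, 5:1--31, 2001.

\bibitem{CL} T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.}, 33:2311--2343, 2005.

\bibitem{CM} F. Comte and N. Marie. On a Nadaraya--Watson estimator with two bandwidths. \emph{Electron. J. Stat.}, 15:2566--2607, 2021.

\bibitem{Do} D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields}, 99:145--170, 1994.

\bibitem{DN} P. Doukhan and M. H. Neumann. Probability and moment inequalities for sums of weakly dependent random variables, with applications. \emph{Stochastic Process. Appl.}, 117:878--903, 2007.

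\bibitem{Fan} J. Fan. Design-adaptive nonparametric regression. \emph{J. Amer. Statist. Assoc.}, 87:998--1004, 1992.

\bibitem{Ga} S. Ga\"iffas. On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715, 2005.

\bibitem{GL} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39:1608--1632, 2011.

\bibitem{KT} J. Klemel\"a and A. B. Tsybakov. Sharp adaptive estimation of linear functionals. \emph{Ann. Statist.}, 29:1567--1600, 2001.

\bibitem{Ko} A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.}, 38:737--743, 1993.

\bibitem{L90} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem{LS} O. V. Lepski and V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. \emph{Ann. Statist.}, 25:2512--2546, 1997.

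\bibitem{Ne} J. Neyman. ``Smooth test'' for goodness of fit. \emph{Skand. Aktuarietidskr.}, 20:149--199, 1937.

\bibitem{Sp} V. G. Spokoiny. Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. \emph{Ann. Statist.}, 26:1356--1378, 1998.

\bibitem{T98} A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. \emph{Ann. Statist.}, 26:2420--2469, 1998.

\end{thebibliography}

\end{document}
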